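# How Hard Is It to Approximately Manipulate the CD Index by Merging Papers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang introduced the problem of raising the consolidation-disruption (CD) index of $\ell$ papers to a threshold $d$ with at most $\beta$ merges. His first theorem states that for each fixed $0<d<1$ the problem is W[1]-hard with respect to $\beta$, even if $\ell=1$, the citation digraph is acyclic, and the mergeable papers form disjoint pairs. Under the same restrictions we prove total inapproximability: for every computable function $\rho$, it is W[1]-hard to tell whether $\beta$ merges suffice or $\rho(\beta)$ merges do not. For $\ell=1$ and disjoint pairs we also show that the problem lies in W[1] for fixed $d$, becomes fixed-parameter tractable if a constant additive error in the index is tolerated, and is polynomial-time solvable without a budget. Finally, we classify the problem without a budget for every fixed $d$, $\ell$, and bound on the components of the compatibility graph, and we answer Yang's open question about the case $d=1$.

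> *Miss by a hair's breadth, and you end up a thousand miles off.*
>
> Chinese proverb

## 1. Introduction

The CD index of Funk and Owen-Smith [8] asks whether later work cites a paper instead of its references or along with them. It underlies widely discussed studies of how science advances [16, 19]. Since bibliographic platforms let authors merge entries of their profiles, it is natural to ask how easily an author can raise it.

Yang [20] formalized this question as CD-Mani-Merge. A scholar may perform at most $\beta$ merges, each on a clique of a compatibility graph, and wants $\ell$ of her papers to have index at least $d$. By [20, Theorem 1], for every fixed positive rational $d<1$ the problem is W[1]-hard with respect to $\beta$. This is so even if $\ell=1$, the citation digraph is acyclic, and the compatibility graph is a matching.

That statement only hinders a manipulator who must meet the budget exactly. It leaves room for an efficient method that uses $\beta+1$, or $2^\beta$, merges whenever $\beta$ suffice. We rule out all such methods unless FPT = W[1]. Our contributions are the following.

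1. Under the restrictions of [20, Theorem 1], and for every computable $\rho$, it is W[1]-hard to distinguish instances solvable with $\beta$ merges from instances not solvable with $\rho(\beta)$ merges (Theorem 1). The reduction is deterministic. Its core is the same gap for the Hall Set problem.

2. We show where this hardness ends. Let $\ell=1$, let $d$ be fixed, and let the compatibility graph be a matching. Then the problem is in W[1] (Theorem 2). It is fixed-parameter tractable if index $d-\varepsilon$ is accepted (Theorem 3), and polynomial-time solvable if $d=1$ (Theorem 4) or if the budget is dropped (Theorem 5).

3. For the variant CD-Mani-Merge$^\infty$, which has no budget, we obtain a dichotomy over all fixed $d$, $\ell$, and bounds $c$ on the component size of the compatibility graph (Corollary 1). For $d=1$ and $\ell$ in the input, the variant is NP-hard already for matchings and acyclic citation digraphs (Theorem 7). This answers Open Question 1 of [20].

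Our proofs do not use the theorems of [20], and they lead to two corrections to that paper (Remarks 1 and 2). Tables 1 and 2 collect the results.

**Table 1.** The case $\ell=1$, $c=2$, and fixed $d<1$. In the first three rows, the task is to meet the stated goal whenever $\beta$ merges can achieve index $d$.

| Merges allowed | Index required | Complexity |
|---|---|---|
| $\beta$ | $d$ | W[1]-complete (Thms. 1, 2) |
| $\rho(\beta)$, any computable $\rho$ | $d$ | W[1]-hard (Thm. 1) |
| $\beta$ | $d-\varepsilon$ | FPT (Thm. 3) |
| unlimited | $d$ | P (Thm. 5) |

**Table 2.** CD-Mani-Merge$^\infty$ for fixed $c$, $\ell$, and $d$. In both tables, hardness holds for acyclic input digraphs, and the algorithms work for all digraphs.

| | $c=2,\ \ell=1$ | $c=2,\ \ell\ge2$ | $c\ge3,\ \ell=1$ | $c\ge3,\ \ell\ge2$ |
|---|---|---|---|---|
| $d<1$ | P (Thm. 5) | NP-hard (Thm. 6) | NP-hard (Thm. 6) | NP-hard (Thm. 6) |
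| $d=1$ | P (Thm. 4) | P (Thm. 4) | P (Thm. 4) | NP-hard (Thm. 8) |

Section 2 reviews earlier work, and Sections 3 and 4 contain the definitions. Section 5 treats merging with a budget, Section 6 treats merging without one, and Section 7 lists open problems.

## 2. Related Works

The complexity of merging articles was studied for the h-index by de Keijzer and Apt [6] and by van Bevern et al. [18], to whom compatibility graphs are due. Pavlou and Elkind [17] treated the g-index and the i10-index. To our knowledge, Yang's paper [20] and its conference version are the only complexity study of the CD index.

Hall Set was introduced and proved W[1]-hard by Gaspers et al. [9]. For the related task of finding few linearly dependent vectors, hardness of constant-factor parameterized approximation was shown by Bhattacharyya et al. [1]; see Hirahara et al. [11] for recent deterministic reductions. Marx [15] proved inapproximability within every computable function for weighted monotone circuit satisfiability.

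We create the gap by composing a Clique instance with a threshold graph, an idea due to Lin [14]. In such a graph, many $\kappa$-sets have many common neighbors, while every $(\kappa+1)$-set has few. Bukh, Karthik, and Narayanan [3] built threshold graphs from random polynomials. We need a further property: small subgraphs must have only linearly many edges, with a coefficient that does not depend on what "small" means. We obtain it from generic polynomials reduced modulo a large prime, a method used by Blagojević, Bukh, and Karasev [2] for Turán problems. Dimension counts of this kind also occur in the model theory of generic polynomials [13].

## 3. Preliminaries

We write $[i]=\{1,\dots,i\}$. In an undirected graph $G$, the set of neighbors of a vertex set $A$ is $\Gamma_G(A)$. The definitions concerning citations and merging are those of [20].

### 3.1. Citation Digraphs and the CD Index

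The vertices of a citation digraph $D$ are papers, and an arc $(u,v)$ means that $u$ cites $v$. We put $N=|V(D)|$. The papers cited by $v$ are its *references* and form the set $\Gamma^+(v)$. Among the papers outside $\Gamma^+(v)\cup\{v\}$,

- $N_{\rm F}(v)$ contains those that cite $v$ and no reference of $v$;
- $N_{\rm B}(v)$ contains those that cite $v$ and some reference of $v$;
- $N_{\rm R}(v)$ contains those that cite some reference of $v$ but not $v$.

If $n_{\rm F},n_{\rm B},n_{\rm R}$ are the sizes of these sets, the *CD index* of $v$ is
$$\frac{n_{\rm F}-n_{\rm B}}{n_{\rm F}+n_{\rm B}+n_{\rm R}}.$$
It is undefined when the denominator is zero. In topological orderings, a set stands for its elements in any suitable order.

### 3.2. The Merging Operation

Let $\mathcal P$ be a partition of $W\subseteq V(D)$. The digraph $D^{\mathcal P}$ arises by contracting each part to one paper and discarding loops and parallel arcs. For $S\subseteq W$, the set $S^{\mathcal P}$ consists of the contracted parts that meet $S$. A *merge* is a part with at least two papers, and the *cost* of $\mathcal P$ is its number of merges. The partition *complies* with an undirected *compatibility graph* $H$ if all its parts are cliques of $H$.

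### 3.3. Parameterized Complexity

We use the standard notions from [5]. Distinguishing two kinds of instances is *W[1]-hard* if some parameterized reduction from Clique maps Yes-instances to the first kind and No-instances to the second.

We also need a theorem of Chen, Flum, and Grohe [4]. A problem with parameter $k$ is in W[1] if it is decided by a nondeterministic random access machine such that, for some computable $f$,

- the running time and all stored numbers are at most $f(k)$ times a polynomial in the input size, and
- all nondeterministic steps, each of which guesses a number, are among the last $f(k)$ steps.

### 3.4. Source Problems for Reductions

Clique, Independent Set, Vertex Cover, and 3-SAT are NP-hard [12]. The first two are W[1]-hard with respect to the solution size $\kappa$ [5].

In a bipartite graph $G'$ with sides $(L,R)$, a *Hall set* is a set $A\subseteq L$ with $|\Gamma_{G'}(A)|<|A|$.

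> **Hall Set**
>
> **Given:** A bipartite graph $G'$ with sides $(L,R)$, and an integer $\kappa$.
>
> **Question:** Does $G'$ have a Hall set of size at most $\kappa$?

This problem is NP-hard, by the polynomial-time reduction from Clique in [9, Lemma 2].

## 4. The Manipulation Problems

> **CD-Mani-Merge**
>
> **Given:** A citation digraph $D$, a set $W\subseteq V(D)$, a compatibility graph $H$ on $V(D)$, integers $\ell$ and $\beta$, and a rational $d\in(0,1]$.
>
> **Question:** Is there a solution of cost at most $\beta$?

Here a *solution* is a partition $\mathcal P$ of $W$ that complies with $H$ and gives at least $\ell$ papers of $W^{\mathcal P}$ an index of at least $d$ in $D^{\mathcal P}$. The variant CD-Mani-Merge$^\infty$ asks for a solution of any cost. An instance is *$c$-bounded* if every component of $H[W]$ has at most $c$ papers.

Our reductions exclude unwanted papers by a device from [20]. Let $C\subseteq W$ be a union of components of $H[W]$. To *mask* $C$, add a paper $y_0$ and a set $S$ of $\lfloor N/d\rfloor+1$ papers, all outside $W$, and let every paper of $C\cup S$ cite $y_0$.

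Under any complying partition, each $v\in C^{\mathcal P}$ then has $S\subseteq N_{\rm R}(v)$ and $n_{\rm F}\le N$, so its index is below $d$. The other papers of $W^{\mathcal P}$ do not cite $y_0$, so their indices do not change. Masking preserves acyclicity. None of our reductions allows a paper to be merged with one that it cites.

## 5. Manipulation by Few Merges

We begin with the main result.

**Theorem 1.** *Let $d<1$ be a positive rational number, and let $\rho:\mathbb N\to\mathbb N$ be computable with $\rho(\beta)\ge\beta$. It is W[1]-hard with respect to $\beta$ to distinguish instances of CD-Mani-Merge that have a solution of cost at most $\beta$ from instances that have no solution of cost at most $\rho(\beta)$. This holds even if $\ell=1$, the instance is $2$-bounded, and the citation digraph is acyclic.*

The proof needs two lemmas. For a field $\mathbb F$ and polynomials $f_1,\dots,f_h$ in $2\kappa$ variables, let $T_{\mathbb F}$ be the bipartite graph with sides
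$$U=\mathbb F^\kappa\times\mathbb F,\qquad Y=[h]\times\mathbb F^\kappa,$$
in which $(x,z)$ is adjacent to $(i,y)$ exactly when $f_i(x,y)=z$. A vertex of $U$ has $\kappa+1$ field coordinates, a vertex of $Y$ has $\kappa$, and an edge imposes one equation. The first lemma says that, for suitable polynomials, a small subgraph never has more equations than coordinates.

**Lemma 1.** *Given positive integers $\kappa,h,\gamma$, one can compute integer polynomials $f_1,\dots,f_h$ and a positive integer $Q_0$ with the following property. For every prime $Q>Q_0$ and all $U'\subseteq U$ and $Y'\subseteq Y$ with $|U'|,|Y'|\le\gamma$, the graph $T_{\mathbb F_Q}$ has at most*
$$(\kappa+1)|U'|+\kappa|Y'|$$
*edges between $U'$ and $Y'$.*

*Proof.* We use polynomials of total degree at most $\gamma^2$. Let $\alpha$ be the vector of all coefficients of $f_1,\dots,f_h$, and let $\mu$ be its length.

A *pattern* is a bipartite graph with $a\le\gamma$ left vertices, $b\le\gamma$ right vertices, and $m>(\kappa+1)a+\kappa b$ edges, in which each right vertex $j$ has a label $i(j)\in[h]$. A *realization* over $\mathbb F$ assigns distinct elements $(x_u,z_u)\in U$ to the left vertices and distinct elements $(i(j),y_j)\in Y$ to the right vertices, so that
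$$f_{i(j)}(x_u,y_j)=z_u\quad\text{for every edge }\{u,j\}.\tag{1}$$
There are finitely many patterns, and we must ensure that none has a realization over $\mathbb F_Q$.

Two vectors $w,w'$ differ if and only if the equation $\sum_l\xi_l(w_l-w'_l)=1$ has a solution $\xi$. Hence, over any field, a pattern $\Pi$ is realizable if and only if a certain finite system $\Sigma_\Pi(\alpha)$ of polynomial equations is solvable. Its equations are integer polynomials in $\alpha$ and the unknowns.

*Step 1: generic coefficients.* Let the entries of $\alpha\in\mathbb C^\mu$ be algebraically independent over $\mathbb Q$, and suppose that some pattern has a realization over $\mathbb C$. The coordinates of the $x_u,z_u,y_j$ generate a field $\mathbb K$ of transcendence degree at most $(\kappa+1)a+\kappa b<m$ over $\mathbb Q$.

Distinct edges $\{u,j\}$ give distinct triples $(i(j),x_u,y_j)$. Indeed, the triple determines $j$, and by (1) it determines $z_u$ and hence $u$. Moreover, given at most $\gamma^2$ distinct points of $\mathbb K^{2\kappa}$, a product of fewer than $\gamma^2$ affine functions vanishes at all of them except one prescribed point. So the $m$ equations (1), read as linear equations in $\alpha$ with coefficients in $\mathbb K$, have rank $m$.

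Thus $m$ entries of $\alpha$ are affine functions over $\mathbb K$ of the other $\mu-m$ entries. The transcendence degree of $\mathbb K(\alpha)$ over $\mathbb Q$ is then less than $m+(\mu-m)=\mu$, a contradiction.

*Step 2: integer coefficients.* Consider the set of $\alpha\in\mathbb C^\mu$ for which some $\Sigma_\Pi(\alpha)$ has a complex solution. By quantifier elimination for algebraically closed fields, it is a Boolean combination of the zero sets of finitely many nonzero integer polynomials. All vectors outside these zero sets therefore behave alike. They include the vectors of Step 1, and they include an integer vector. So for some $\alpha\in\mathbb Z^\mu$, no system $\Sigma_\Pi(\alpha)$ has a complex solution.

*Step 3: finite fields.* Fix this $\alpha$, and write $\Sigma_\Pi(\alpha)$ as $E_1=E_2=\dots=0$. Hilbert's Nullstellensatz gives, after clearing denominators, an identity
$$\sum_l P_lE_l=n_\Pi$$
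with integer polynomials $P_l$ and a positive integer $n_\Pi$. Such identities can be checked. An exhaustive search therefore finds an integer vector $\alpha$ together with one identity for each pattern. Let $Q_0\ge1$ be an upper bound on all $n_\Pi$. Modulo a prime $Q>Q_0$, the identities show that no system is solvable. ∎

The coefficients $\kappa+1$ and $\kappa$ depend on neither $h$ nor $\gamma$. This lets us fix the size of the intended solution first and choose the gap afterwards.

**Lemma 2.** *Let $\rho$ be as in Theorem 1. Given an $n$-vertex graph $G$ and $\kappa\ge3$, one can construct a bipartite graph $G'$ and an integer $\beta=O(\kappa^6)$ in time $f(\kappa)n^{O(1)}$, with $f$ computable, such that:*

*(a) if $G$ has a $\kappa$-clique, then $G'$ has a Hall set of size $\beta$;*

*(b) otherwise, $G'$ has no Hall set of size at most $\rho(\beta)$.*

*Proof.* Put
$$s=\binom\kappa2,\qquad \lambda=(\kappa+1)^2,\qquad h=\lambda s+1,\qquad \beta=sh,\qquad \gamma=2\rho(\beta).$$
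Apply Lemma 1 to $\kappa,h,\gamma$. Let $Q$ be the least prime exceeding both $Q_0$ and $\lceil n^{1/\kappa}\rceil$. By Bertrand's postulate, $n\le Q^\kappa\le(2Q_0)^\kappa+4^\kappa n$. We write $T=T_{\mathbb F_Q}$ and identify $V(G)$ with a subset of $\mathbb F_Q^\kappa$.

For $v\in V(G)$ and $w=(i,y)\in Y$, let $v^w=(v,f_i(v,y))\in U$. This is a neighbor of $w$ in $T$. For an edge $e=\{u,v\}$ of $G$, call $e^w=\{u^w,v^w\}$ a *lifted edge*. Note that $e^w$ determines $e$.

**Bipartite graph $G'$.** The left side is $L=E(G)\times Y$. The right side consists of a block of $s-1$ vertices for each $w\in Y$ and a block of $\lambda$ vertices for each lifted edge. The vertex $(e,w)$ is adjacent to all vertices in the blocks of $w$ and of $e^w$.

Since $|Y|=hQ^\kappa$, the construction takes the stated time. For $A\subseteq L$, put $Y_A=\{w:(e,w)\in A\}$ and $E_A=\{e^w:(e,w)\in A\}$. Then
$$|\Gamma_{G'}(A)|=(s-1)|Y_A|+\lambda|E_A|.\tag{2}$$

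(a) Let $K$ be a $\kappa$-clique. The map $w\mapsto(v^w)_{v\in K}$ takes at most $Q^\kappa$ values on the $hQ^\kappa$ elements of $Y$. It is thus constant on some set $Y_0$ of size $h$. The set $A=E(G[K])\times Y_0$ has size $sh=\beta$, and $|Y_A|=h$ and $|E_A|=s$. By (2), it has $(s-1)h+\lambda s=\beta-1$ neighbors.

(b) Suppose that $G$ has no $\kappa$-clique, and let $A\subseteq L$ with $|A|\le\rho(\beta)$. Let $U_A$ be the set of endpoints of the lifted edges in $E_A$. Both $U_A$ and $Y_A$ have size at most $\gamma$. Call $w\in Y_A$ *heavy* for $U'\subseteq U_A$ if it has at least $\kappa+1$ neighbors in $U'$ in the graph $T$.

**Claim 1.** *Every nonempty $U'\subseteq U_A$ contains a vertex adjacent to at most $\lambda$ vertices that are heavy for $U'$.*

*Proof of the claim.* Let $Y'$ be the set of these heavy vertices, and let $m$ count the edges between $U'$ and $Y'$. Then $|Y'|\le m/(\kappa+1)$, so Lemma 1 gives
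$$m\le(\kappa+1)|U'|+\frac{\kappa}{\kappa+1}\,m.$$
Hence $m\le\lambda|U'|$, and the claim follows by averaging. ∎

Starting from $U_1=U_A$, choose $u_j\in U_j$ by Claim 1 and set $U_{j+1}=U_j\setminus\{u_j\}$, until no vertex remains. The *level* of a lifted edge in $E_A$ is the largest $j$ such that both its endpoints lie in $U_j$. One of these endpoints is then $u_j$. Call $(e,w)\in A$ *early* if $w$ is heavy for $U_j$, where $j$ is the level of $e^w$. Call it *late* otherwise.

Fix a lifted edge of level $j$. The early pairs $(e,w)$ that produce it have the same $e$. Their second components are neighbors of $u_j$ that are heavy for $U_j$, so there are at most $\lambda$ of them. Thus $A$ has at most $\lambda|E_A|$ early pairs.

Now fix $w\in Y_A$, and let $j$ be the least index for which $w$ is not heavy for $U_j$. If $(e,w)$ is late, then $e^w$ has level at least $j$. Both its endpoints are therefore among the at most $\kappa$ neighbors of $w$ in $U_j$. So all such edges $e$ lie within one set of at most $\kappa$ vertices of $G$. As $G$ has no $\kappa$-clique, there are at most $s-1$ of them. Thus $A$ has at most $(s-1)|Y_A|$ late pairs.

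Adding the two bounds and using (2), we obtain $|A|\le|\Gamma_{G'}(A)|$. ∎

*Proof of Theorem 1.* We reduce from Clique, assuming that $\kappa\ge3$ and that the graph has an edge. Let $G'$, with sides $(L,R)$, and $\beta$ be given by Lemma 2. Write $d=p/q$ with positive integers $p<q$, and now let $n=|L|$.

**Citation digraph $D$.** The papers are the vertices of $G'$, a copy $L'=\{a':a\in L\}$ of $L$, two papers $v^\star$ and $y$, a set $X$ of $pn$ papers, and a set $Z$ of $(q-p-1)n+1$ papers. The citations are as follows.

- Each paper of $X$ cites $v^\star$.
- The paper $v^\star$ cites $y$ and each paper of $L'$.
- Each paper of $L\cup Z$ cites $y$.
- Each paper of $R$ cites its neighbors in $G'$.

The ordering $(X,Z,R,v^\star,L,L',y)$ is topological.

**Papers allowed to be merged.** We set $W=L\cup L'\cup\{v^\star\}$ and mask $L\cup L'$.

**Compatibility graph $H$.** Its edges are the pairs $\{a,a'\}$ with $a\in L$.

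Let $\ell=1$. A complying partition is determined by the set $A\subseteq L$ of papers merged with their copies, and its cost is $|A|$. Only $v^\star$ can reach the threshold. After merging,
$$N_{\rm F}(v^\star)=X,\qquad N_{\rm B}(v^\star)=\emptyset,\qquad N_{\rm R}(v^\star)=Z\cup(L\setminus A)\cup\Gamma_{G'}(A).$$
The index of $v^\star$ is therefore
$$\frac{pn}{qn+1-|A|+|\Gamma_{G'}(A)|},$$
which is at least $p/q$ if and only if $A$ is a Hall set. So solutions of cost $k$ correspond exactly to Hall sets of size $k$, and Lemma 2 completes the proof. ∎

**Remark 1.** Taking $\rho(\beta)=\beta$ gives the statement of [20, Theorem 1]. The reduction printed there appears not to establish it. In its notation, with $m_c=t\kappa-\binom\kappa2$, the target has index $(n-2\kappa+m_c)/(3n-2\kappa+2m_c)$ before any merge. This already meets the threshold $1/3$ whenever $t>\kappa\ge5$, whether or not a clique exists.

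We next turn to upper bounds for $2$-bounded instances with $\ell=1$. There are at most $2|W|$ choices for the part that is to reach the threshold. For each choice we merge that part, charge the budget if it is a pair, and delete any edge of $H$ that meets it. We call the result a *rooted instance* and denote its target by $v$.

Let $O=V(D)\setminus(\Gamma^+(v)\cup\{v\})$. A *citer* is a paper of $O$ that cites $v$. Merging two references of $v$ does not affect its index, so we ignore such edges. Every other edge of $H[W]$ is either *inner*, joining a paper of $O$ to a reference, or *outer*, lying within $O$.

A partition is thus a pair $(A,M)$. Here $A\subseteq O$ is the set of papers merged along inner edges, and $M$ is the set of merged outer edges. A paper of $O\setminus A$ is *exposed* if it cites a paper of $\Gamma^+(v)\cup A$. Define the *score*
$$\sigma(A,M)=(1-d)n_{\rm F}-(1+d)n_{\rm B}-d\,n_{\rm R},$$
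where the counts refer to $v$ after merging. The index of $v$ is at least $d$ if and only if $\sigma(A,M)\ge0$ and some citer lies outside $A$. Each merged pair and each unmerged paper in $O\setminus A$ contributes to the score as follows.

| | contains no exposed paper | contains an exposed paper |
|---|---|---|
| contains no citer | $0$ | $-d$ |
| contains a citer | $1-d$ | $-1-d$ |

Let $\sigma_0$ be the score and $b_0$ the number of exposed papers when $A=M=\emptyset$.

**Lemma 3.** *Suppose that $|A|+|M|\le\beta$ and $\sigma_0<0\le\sigma(A,M)$. Then:*

*(a) $\sigma_0\ge-2\beta$;*

*(b) at most $b_0+\beta/d+\beta$ papers are exposed;*

*(c) at most $3\beta/d$ initially unexposed papers of $O$ cite a paper of $A$.*

*Proof.* Put $b=n_{\rm B}+n_{\rm R}$, so that $\sigma=(1-d)n_{\rm F}-n_{\rm B}-db$. A merge cannot increase $n_{\rm F}$. It removes one paper from $O$ or identifies two, and the remaining exposed papers stay exposed. So it decreases each of $n_{\rm B}$ and $b$ by at most one. Consequently,
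$$0<\sigma(A,M)-\sigma_0\le\beta-d(b-b_0)\le2\beta.$$
This gives (a), and also $b<b_0+\beta/d$. At most $b+|M|$ papers are exposed, which gives (b). At least $b_0-|A|$ of them were exposed initially, so at most $\beta/d+\beta$ are newly exposed. Every paper counted in (c) is newly exposed or lies in $A$, and (c) follows. ∎

Part (c) shows that the class W[1] in Theorem 1 is the right one.

**Theorem 2.** *For every fixed $d$, CD-Mani-Merge on $2$-bounded instances with $\ell=1$ is in W[1] with respect to $\beta$. It is therefore W[1]-complete for $d<1$.*

*Proof.* We first preprocess all rooted instances in polynomial time. We accept if one of them is solved without further merges, and we discard those without a citer. In the remaining ones, $\sigma_0<0$.

For each of these we store $\sigma_0$, the number of citers, and tables of the citers and the initially exposed papers. For each paper $a\in O$ on an inner edge, we also store the list of initially unexposed papers of $O$ that cite $a$. If this list has more than $3\beta/d$ entries, we delete the edge. This is safe by Lemma 3(c).

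We then guess a rooted instance and a set of edges within its budget. A contribution to the score can change only at a paper on a guessed edge or in the list of such a paper. There are $O(\beta^2/d)$ of these papers. So, in a number of steps depending only on $\beta$, we can compute the score and test whether a citer lies outside $A$. The characterization in Section 3.3 applies. ∎

No computable increase of the budget makes the problem easier. An arbitrarily small constant decrease of the threshold does.

**Theorem 3.** *Given a $2$-bounded Yes-instance of CD-Mani-Merge with $\ell=1$ and a rational $\varepsilon\in(0,1)$, one can find a complying partition $\mathcal P$ of cost at most $\beta$ that gives some paper of $W^{\mathcal P}$ an index of at least $d-\varepsilon$. The running time is $(14/(\varepsilon d))^\beta$ times a polynomial in the input size.*

*Proof.* We try every rooted instance. Consider one with a solution $(A,M)$ within its budget, which we again call $\beta$. Let $\Delta>0$ be the initial denominator of the index of $v$. The initial index equals $d+\sigma_0/\Delta$. If this is at least $d-\varepsilon$, we merge nothing further.

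Otherwise $\sigma_0<-\varepsilon\Delta$, and Lemma 3(a) yields $b_0\le\Delta<2\beta/\varepsilon$. By Lemma 3(b), the solution exposes at most
$$\tau=\min\{N,\lfloor2\beta/\varepsilon+\beta/d+\beta\rfloor\}$$
papers. We now find an exact solution, by a branching in the style of Fomin and Villanger [7].

Start with $A'=E'=\emptyset$. While some paper outside $E'$ is exposed with respect to $A'$, branch on adding it to $E'$ or, if it lies on an inner edge, to $A'$. Abandon a branch when $|A'|>\beta$ or $|E'|>\tau$. Up to a polynomial factor, the search tree has size at most
$$\binom{\beta+\tau}{\beta}\le\bigl(e(2+2/\varepsilon+1/d)\bigr)^\beta\le\Bigl(\frac{14}{\varepsilon d}\Bigr)^\beta .$$
At each leaf, choose at most $\beta-|A'|$ outer edges so as to maximize the score, and test the result. This choice can be made greedily, because outer edges are disjoint and their effects add.

Consider the branch that puts a paper into $A'$ exactly when it belongs to $A$. There $A'\subseteq A$, and all papers of $E'$ are exposed with respect to $A$, so the branch is not abandoned. At its leaf, no paper of $A\setminus A'$ is exposed with respect to $A'$. These papers thus contribute nonnegatively to $\sigma(A',M)$. Passing from $A$ to $A'$ does not decrease any other contribution. Hence $\sigma(A',M)\ge\sigma(A,M)\ge0$. A citer outside $A$ also lies outside $A'$, so this leaf yields a solution. ∎

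The assumption $d<1$ in Theorem 1 is needed as well.

**Theorem 4.** *For $d=1$, CD-Mani-Merge and CD-Mani-Merge$^\infty$ are polynomial-time solvable (a) on $2$-bounded instances for every fixed $\ell$, and (b) on $c$-bounded instances with $\ell=1$ for every fixed $c$.*

*Proof.* It suffices to treat the budgeted problem. A paper $v$ has index $1$ exactly when $N_{\rm F}(v)\ne\emptyset$ and $N_{\rm B}(v)=N_{\rm R}(v)=\emptyset$.

(a) Guess the $\ell$ target parts, merge them, and delete the edges of $H$ that meet them. Suppose that $u\in N_{\rm B}(v)\cup N_{\rm R}(v)$ for some target $v$ in the current digraph. Any solution extending the merges made so far must turn $u$ into a reference of $v$. This is possible only if $u$ is unmerged and its partner in $H[W]$ is a reference of $v$. In that case we merge the two, and otherwise we reject the guess. We repeat this step as long as it applies.

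All merges made are forced. If a target $v$ now has $N_{\rm F}(v)=\emptyset$, then every paper citing $v$ is a reference of $v$, and further merges cannot change this. So we accept the guess exactly when the budget is respected and all targets have index $1$.

(b) Guess the component containing the target, its partition, and the target part $v$. Perform these merges and delete the edges of that component. Define $O$ and citers as above. Let $A^*$ be the set of papers in $O$ from which a directed path in $D-v$ leads to $\Gamma^+(v)$.

By induction on the length of such a path, a solution must place every paper of $A^*$ in a part with a reference of $v$. Some citer must therefore lie outside $A^*$. Conversely, if these two conditions hold and all papers of $O\setminus A^*$ are unmerged, then $v$ has index $1$. Splitting the papers of $O\setminus A^*$ off their parts preserves the two conditions and does not raise the cost.

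We reject the guess if $A^*$ contains all citers or a paper that cannot be merged. The remaining requirements concern each component of $H[W]$ separately, so we minimize the cost in each by exhaustive search. ∎

## 6. Manipulation by Unlimited Merging

Can the bound $\rho(\beta)$ in Theorem 1 be replaced by infinity? The next theorem shows that it cannot, unless FPT = W[1].

**Theorem 5.** *CD-Mani-Merge$^\infty$ is polynomial-time solvable on $2$-bounded instances with $\ell=1$.*

*Proof.* For each rooted instance and each citer $x$, we maximize $\sigma(A,M)$ subject to $x\notin A$. The answer is Yes if and only if one of the maxima is nonnegative.

For $S\subseteq O$, let $\chi_S(A)$ be $1$ if some paper of $S$ lies in $A$ or cites a paper of $\Gamma^+(v)\cup A$, and $0$ otherwise. This function is either constant or the indicator that $A$ meets a fixed set. In both cases it is submodular.

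A paper $u\in O$ on no outer edge contributes
$$-d\chi_{\{u\}}+d\,\mathbf 1_{u\in A}\qquad\text{or}\qquad(1-d)-2\chi_{\{u\}}+(1+d)\mathbf 1_{u\in A},$$
where the second expression applies if $u$ is a citer.

The ends of an outer edge $\{a,b\}$ never lie in $A$. By the table of contributions, it is optimal to merge them exactly when both are exposed. Their joint contribution is then
$$\begin{cases}
-d\chi_{\{a,b\}}&\text{if neither is a citer,}\\
(1-d)-(2-d)\chi_{\{a\}}-d\chi_{\{a,b\}}&\text{if only $a$ is a citer,}\\
2(1-d)-(1-d)(\chi_{\{a\}}+\chi_{\{b\}})-(1+d)\chi_{\{a,b\}}&\text{if both are citers.}
\end{cases}$$
Every $\chi_S$ has a nonpositive coefficient, and all other terms are modular. So $A\mapsto-\max_M\sigma(A,M)$ is submodular and can be evaluated in polynomial time. Such a function can be minimized in polynomial time [10]. ∎

For $d<1$, relaxing either restriction brings hardness back. Part (a) below is the statement of [20, Theorem 2], whose proof builds on the reduction discussed in Remark 1. We keep Yang's idea of letting a second target enforce the budget.

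**Theorem 6.** *For every positive rational $d<1$, CD-Mani-Merge$^\infty$ is NP-hard on acyclic citation digraphs, both (a) for $2$-bounded instances with $\ell=2$ and (b) for $3$-bounded instances with $\ell=1$.*

*Proof.* Write $d=p/q$.

(a) Given an instance $(G',\kappa)$ of Hall Set, apply the construction from the proof of Theorem 1 to $G'$. Before masking, add a paper $u^\star\in W$, a paper $y'$, a set $X'$ of $2(p-1)n+\kappa$ papers, and a set $Z'$ of $2(q-p)n$ papers. The papers of $L\cup L'\cup X'$ cite $u^\star$, and those of $Z'\cup\{u^\star\}$ cite $y'$. The digraph stays acyclic, and the index of $v^\star$ is unaffected.

When the papers of $A\subseteq L$ are merged with their copies, $u^\star$ has
$$n_{\rm F}=2pn+\kappa-|A|,\qquad n_{\rm B}=0,\qquad n_{\rm R}=2(q-p)n.$$
So $u^\star$ reaches $d$ exactly when $|A|\le\kappa$. Both targets reach $d$ exactly when $A$ is a Hall set of size at most $\kappa$.

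(b) Let $(G,\kappa)$ be an instance of Vertex Cover with $m\ge1$ edges.

**Citation digraph $D$.** We create papers $v^\star$ and $y$, a set $X$ of $p(m+\kappa)$ papers, a set $Z$ of $(q-p-1)(m+\kappa)$ papers, and one paper for each vertex of $G$. For each edge $e=\{u,w\}$ we create papers $r_e,a_{e,u},a_{e,w}$.

- Each paper of $X$ cites $v^\star$, which cites $y$ and every $r_e$.
- Each paper of $Z$ and every $a_{e,u}$ cites $y$.
- Each vertex $u$ cites every $a_{e,u}$ with $u\in e$.

This digraph is acyclic.

**Compatibility graph $H$.** It consists of the paths $a_{e,u}-r_e-a_{e,w}$. The set $W$ contains $v^\star$ and the papers on these paths, and the latter are masked.

A partition merges at most one pair on each path. Suppose that it leaves $k$ paths unmerged, and let $K$ be the set of vertices $u$ for which some $a_{e,u}$ is merged. Then $v^\star$ has
$$n_{\rm F}=p(m+\kappa),\qquad n_{\rm B}=0,\qquad n_{\rm R}=|Z|+m+k+|K|.$$
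It reaches $d$ exactly when $k+|K|\le\kappa$.

$(\Rightarrow)$ Given a vertex cover of size at most $\kappa$, merge each $r_e$ with a paper $a_{e,u}$ such that $u$ is in the cover. Then $k=0$ and $|K|\le\kappa$.

$(\Leftarrow)$ Adding to $K$ one endpoint of each edge whose path is unmerged gives a vertex cover of size at most $k+|K|\le\kappa$. ∎

For $d=1$, both of our reductions use the following *frame* on an index set $J$ with $|J|\ge2$. For each $i\in J$ there are papers $t_i^+,t_i^-,x_i,y_i$, and $\{t_i^+,t_i^-\}$ is an edge of $H$.

- Both $t_i^+$ and $t_i^-$ cite $y_i$, and $x_i$ cites $t_i^-$.
- The paper $t_i^+$ cites $t_j^-$ and $x_j$ for all $j\ne i$.

A reduction adds a set $C$ of papers that are compatible only with one another. Each further arc goes from some $t_i^+$ or $x_i$ into $C$, goes from $C$ to some $y_i$, or lies within $C$. The arcs within $C$ form no cycle. We let $W$ consist of $C$ and all $t_i^\pm$, and we mask $C$. The digraph is acyclic, since before masking $(\{t_i^+\},\{x_i\},\{t_i^-\},C,\{y_i\})$ is a topological ordering.

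Given a complying partition $\mathcal P$ of $C$, let $C_i$ be the set of papers in $C^{\mathcal P}$ cited by $t_i^+$. Call $i$ *clean* if no paper of $\{x_i\}\cup(C^{\mathcal P}\setminus C_i)$ cites a paper of $\{y_i\}\cup C_i$.

**Lemma 4.** *Over all complying extensions of $\mathcal P$ to $W$, the maximum number of parts with index $1$ equals the number of clean indices.*

*Proof.* Suppose that $t_i^+$ and $t_i^-$ are not merged. Then $t_i^+$ has no citation, and $t_i^+\in N_{\rm R}(t_i^-)$. So neither has index $1$. If they are merged into $t_i$, then $x_i$ and the papers of $C^{\mathcal P}\setminus C_i$ are not references of $t_i$. So $t_i$ can have index $1$ only if $i$ is clean.

Conversely, merge all pairs $\{t_j^+,t_j^-\}$. Then $t_j$ and $x_j$ are references of $t_i$ for all $j\ne i$. If $i$ is clean, it follows that $N_{\rm F}(t_i)=\{x_i\}$ and $N_{\rm B}(t_i)=N_{\rm R}(t_i)=\emptyset$. ∎

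Open Question 1 of [20] asks for the complexity of CD-Mani-Merge$^\infty$ with $d=1$ when the digraph is acyclic, when the components have constant size, or both. The next theorem settles all three cases.

**Theorem 7.** *For $d=1$, CD-Mani-Merge$^\infty$ is NP-hard, and W[1]-hard with respect to $\ell$, even on $2$-bounded instances with an acyclic citation digraph.*

*Proof.* Let $(G,\kappa)$ be an instance of Independent Set. We use the frame with $J=V(G)$ and set $\ell=\kappa$. For each vertex $u$, the set $C$ contains a compatible pair $\{a_u,r_u\}$. The paper $a_u$ cites $y_u$, every $t_i^+$ cites $r_u$, and $x_w$ cites $a_u$ for each neighbor $w$ of $u$.

Let $A$ be the set of vertices whose pairs are merged. For every $i$, we have $C^{\mathcal P}\setminus C_i=\{a_u:u\notin A\}$. Hence $i$ is clean if and only if $i\in A$ and no neighbor of $i$ lies in $A$. The clean vertices thus form an independent set. If $A$ is independent, all its vertices are clean. By Lemma 4, a solution exists exactly when $G$ has an independent set of size $\kappa$. ∎

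With components of three papers, two targets are enough.

**Theorem 8.** *For $d=1$, CD-Mani-Merge$^\infty$ is NP-hard on $3$-bounded instances with $\ell=2$ and an acyclic citation digraph.*

*Proof.* We reduce from 3-SAT. By repeating literals, we assume that each clause has exactly four. We use the frame with $J=\{1,2\}$. Every paper of $C$ is red or blue. The red ones are cited by $t_1^+$ and the blue ones by $t_2^+$.

**Compatibility graph on $C$.** It consists of paths on three papers, each with a center of one color and two ends of the other.

- Each variable $z$ has a path with a red center, whose ends are the *literal papers* $z$ and $\bar z$.
- Each clause has a path $o_1-m-o_2$ with blue center $m$.
- Each clause also has paths $o_{j,1}-m_j-o_{j,2}$ with red center $m_j$, for $j\in[2]$. The four papers $o_{j,k}$ are labeled with the four literals of the clause.

**Citations.** For each clause, $m$ cites $y_1$, and $m_j$ cites $o_j$ for $j\in[2]$. Each literal paper cites all papers labeled with it. The arcs within $C$ form no cycle and join papers of equal color.

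Call a paper of $C$ *active* if it is merged. Every merged pair has both colors. Thus $C^{\mathcal P}\setminus C_1$ consists of the inactive blue papers, and $C^{\mathcal P}\setminus C_2$ consists of the inactive red ones. By Lemma 4, a solution exists if and only if some complying partition of $C$ satisfies the following condition:

$(\ast)$ Every center $m$ is active, and every paper of $C$ that cites an active paper is active.

$(\Rightarrow)$ Take a satisfying assignment. Merge each true literal paper with the center of its path. For each clause, pick a paper $o_{j,k}$ with a true label, and merge $\{m,o_j\}$ and $\{m_j,o_{j,k}\}$. Then $(\ast)$ holds.

$(\Leftarrow)$ Assume $(\ast)$ and consider a clause. Since $m$ is active, so is some $o_j$. Then $m_j$ is active, hence some $o_{j,k}$ is, and hence so is the literal paper that cites it. At most one of $z$ and $\bar z$ is active for each variable $z$. Setting the active literals to true therefore satisfies the formula. ∎

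**Remark 2.** Theorem 6 and Corollary 2 of [20] assert that, for $d=1$ and components of constant size, the two merging problems are in XP with respect to $\ell$. By our Theorem 8, this fails for components of size three unless P = NP. The algorithm there partitions the components independently, but a merge in one component can create a reference that papers of another component cite. Our Theorem 4 confirms the assertion for components of size two and for $\ell=1$.

Each hardness result for a fixed $\ell$ extends to $\ell+1$: add an isolated arc and put its head, which has index $1$, into $W$. Theorems 4–6 and 8 thus give the following classification.

**Corollary 1.** *Fix integers $c\ge2$ and $\ell\ge1$ and a rational $d\in(0,1]$. On $c$-bounded instances, CD-Mani-Merge$^\infty$ is polynomial-time solvable if $(c,\ell)=(2,1)$, or if $d=1$ and at least one of $c=2$ and $\ell=1$ holds. In every other case it is NP-hard, even for acyclic citation digraphs.*

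## 7. Concluding Remarks

For one target, disjoint mergeable pairs, and a fixed threshold $d<1$, we have shown that the least number of merges admits no fixed-parameter approximation within any computable function, unless FPT = W[1]. As a safeguard for the CD index, this hardness is limited. In the same setting, a scholar who ignores the number of merges has a polynomial-time algorithm, and one who accepts a slightly smaller index has a fixed-parameter algorithm.

We leave three questions.

- Is there a polynomial-time algorithm with the guarantee of Theorem 3 for every fixed $\varepsilon$?
- The solutions in Theorems 7 and 8 create directed cycles, although the input digraphs have none. Does hardness for $d=1$ persist if the merged digraph must also be acyclic?
- Lemma 2 turns the parameter $\kappa$ into $\Theta(\kappa^6)$. Can the same gap be obtained with a nearly linear increase?
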